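# How much stronger than rational closure? The exact complexity of reasoning about multiple aspects in DLs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gliozzi (2016) gave $\mathcal{ALC}$ with typicality a semantics with one preference relation for each aspect, and showed that its minimal canonical models satisfy the rational closure. We determine what this semantics adds, for inclusion queries and all consistent knowledge bases with no typicality operator in the ABox. Without minimization, its canonical models give exactly the rational closure. Minimal canonical models always exist, and their consequences have a sound and complete characterization over a finite set of exponential size. Deciding these consequences is complete for $\Pi_3^{\mathrm{Exp}}=\mathrm{coNExpTime}^{\Sigma_2^p}$, even without roles. Hence no closure construction running in exponential time captures the semantics, unless $\mathrm{ExpTime}=\mathrm{NExpTime}$.

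## Introduction

In (Gliozzi 2016) the semantics of rational closure for $\mathcal{ALC}$ is refined so that exceptional subclasses can inherit typical properties. Consider the following statements.

**SET 1:**

**Penguins and ducks are birds**

**Typical birds fly; typical birds have nice feathers**

**Typical penguins do not fly**

**Typical penguins swim; typical ducks swim**

Rational closure does not conclude that typical penguins have nice feathers, because one exception blocks all inheritance from birds. To address this, Gliozzi's *enriched* models order individuals separately for each aspect, such as flying or swimming, and constrain a global order by these orders. The aspect orders are minimized first and the global order second. The main theorem of that paper says that every inclusion in the rational closure holds in all minimal canonical enriched models.

That theorem bounds the semantics from below. The paper leaves open a characterization of its consequences, and asks whether they are those of the lexicographic closure. Giordano and Gliozzi (2018a) later gave a sound approximation, the MP-closure, for a variant of the semantics.

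Here we treat the original semantics, with both minimizations ranging over models of the knowledge base. The TBox is arbitrary, the ABox contains no typicality operator, and queries are inclusions. For consistent knowledge bases we prove the following.

- Gliozzi's theorem holds without minimality, and then becomes an equivalence (Theorem 2).
- Minimal canonical enriched models exist, and their consequences are exactly those obtained on one finite set of exponential size, with polynomially bounded ranks (Theorem 3).
- **Deciding these consequences is $\Pi_3^{\mathrm{Exp}}$-complete.** Hardness holds without roles, with defaults of rank at most 2, and for queries outside the rational closure (Theorem 4).

The last item is our main result. Rational closure is in ExpTime, so the strengthening costs three levels of the weak exponential hierarchy.

We first recall the two semantics. We then give the characterization, and finally prove the matching lower bound.

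## The operator T and rational closure

A knowledge base $K$ consists of a TBox and an ABox. The TBox is a finite set of strict inclusions $C\sqsubseteq D$ and of $n\geq1$ *defaults* $d=(\mathbf T(C_d)\sqsubseteq A_d)$. Here $C,D,C_d,A_d$ are $\mathcal{ALC}$ concepts, over an infinite supply of concept names. The ABox is an ordinary $\mathcal{ALC}$ ABox. A *query* has the form $C\sqsubseteq D$ or $\mathbf T(C)\sqsubseteq D$.

An element $x$ of an interpretation $I$ *violates* $d$ if $x\in(C_d\sqcap\neg A_d)^I$. Preference relations are well-founded modular strict orders. We represent them by ordinal-valued functions $k$, where lower means more typical. We write $k(C)$ for the least value of $k$ on $C^I$, and $\mathbf T(C)$ denotes the instances of $C$ with that value. Defaults with empty antecedent are never violated, and we ignore them.

**Definition 1 (Ranked and canonical models).** The pair $(I,k)$ is a *ranked model* of $K$ if $I$ satisfies the ABox and the strict inclusions, and $k(C_d)<k(x)$ whenever $x$ violates $d$. A concept is *consistent* with $K$ if it has an instance in some ranked model. A ranked model, and its interpretation $I$, are *canonical* if every consistent concept has an instance in $I$. A ranked model is *minimal* if no ranked model on the same $I$ has a pointwise smaller ranking.

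We use the following published results. The first is also recalled as Theorem 1 of (Gliozzi 2016).

**Theorem 1 (Giordano et al. 2015).** *A query is in the rational closure of the TBox iff it holds in all minimal canonical ranked models of $K$. Consistency of a concept with $K$ is decidable in ExpTime.*

From now on $K$ has a ranked model. It then has a canonical one: take a disjoint union of models, one for each consistent concept, and interpret the individual names in one component.

If $I$ carries ranked models, the pointwise minimum $\rho$ of their rankings again gives a ranked model. It satisfies

$$\rho(x)=1+\max\{\rho(C_d): x\text{ violates }d\},\qquad \max\emptyset=-1, \tag{1}$$

since a larger value could be lowered to the right-hand side. In particular $\rho\leq n$. The minimal canonical ranked models are exactly the pairs $(I,\rho)$ with $I$ canonical. In these, $\rho(C_d)$ is the *rank* of the default $d$.

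## Enriched models and their minimization

Fix a set $\mathcal L$ of $p$ *aspects*. These are concepts occurring in $K$, and they include every $A_d$. Gliozzi (2016) takes all concepts occurring in $K$, whereas Giordano and Gliozzi (2018a) take only the $A_d$. Our proofs cover both choices.

Each aspect $A$ has a ranking $r_A$, so each element has a vector $r(x)=(r_A(x))_{A\in\mathcal L}$. Vectors and functions are compared pointwise, and $<$ means "$\leq$ and different". For a ranking $k$, put

$$m_k(x)=\max\{k(C_d):x\text{ violates }d\}.$$

**Definition 2 (Enriched models).** Let $I$ satisfy the ABox and the strict inclusions. The triple $(I,r,k)$ is an *enriched model* of $K$, and $(r,k)$ is a *solution* on $I$, if:

- **(s)** whenever $x$ violates $d$, we have $k(C_d)<k(x)$ and $r_{A_d}(C_d)<r_{A_d}(x)$;
- **(a)** $r(x)<r(y)$ implies $k(x)<k(y)$;
- **(b)** $m_k(x)<m_k(y)$ implies $k(x)<k(y)$.

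Queries are evaluated using $k$.

Conditions (a) and (b) are Gliozzi's conditions of the same names, written in terms of ranks. By (1), taking $k$ and every $r_A$ equal to $\rho$ gives a solution. Ranked and enriched models therefore have the same consistent concepts and the same canonical interpretations.

**Definition 3 (Minimal enriched models).** A solution $(r,k)$ is *aspect-minimal* if no solution $(r',k')$ on the same interpretation has $r'<r$. It is *minimal* if it is aspect-minimal and no aspect-minimal solution $(r',k')$ on that interpretation has $k'<k$. We write $K\models_{\min}F$ if $F$ holds in all minimal solutions on canonical interpretations.

This is Gliozzi's two-stage minimization. We have made explicit that both stages range over models of $K$, and that a minimal model must survive the first stage. Allowing gaps in rankings changes nothing, since closing a gap preserves the order and lowers the ranking.

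Let $v(x)$ be the 0/1 vector with $v_A(x)=1$ iff $x$ violates a default with right-hand side $A$. By (s), every solution has $r\geq v$. However, $v$ itself need not be part of a solution.

**Example 1.** In SET 1, let $x$ be a penguin with nice feathers that neither flies nor swims. Let $y$ be a duck, not a penguin, that lacks all three properties. Then $v(x)<v(y)$, so with $r=v$ condition (a) gives $k(x)<k(y)$. But in a canonical interpretation $\rho(y)=1$ and $\rho(x)=2$, so Theorem 2 below gives $k(y)<k(x)$. Some aspect rank must therefore be raised above $v$.

The choice of which ranks to raise is the source of the complexity.

## Relation with rational closure and a finite characterization

We begin by removing minimality from Gliozzi's theorem. The induction follows her proof.

**Theorem 2.** *In every solution on a canonical interpretation, $\rho(x)<\rho(y)$ implies $k(x)<k(y)$. A query is in the rational closure iff it holds in all canonical enriched models.*

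**Proof.** We use induction on $\rho(x)$. By (1), $y$ violates a default $e$ with $\rho(C_e)\geq\rho(x)$. Let $x$ violate $d$. Some instance $x'$ of $C_d$ has $\rho(x')<\rho(x)$. By induction, $k(x')<k(y')$ for every instance $y'$ of $C_e$, so $k(C_d)<k(C_e)$. Hence $m_k(x)<m_k(y)$, which also holds when $x$ violates nothing. Condition (b) gives $k(x)<k(y)$.

The $k$-minimal instances of a concept are therefore $\rho$-minimal. By Theorem 1, the rational closure holds in the solution. For the converse, use the solution in which all rankings equal $\rho$. ∎

Every additional consequence thus comes from minimization. To characterize these consequences, we first bound the ranks. Put $q=2(n+1)^2$ and $N=pnq^2$. A function is *bounded* if all its values, or all their coordinates, are below $N$.

**Lemma 1.** *For every solution $(r,k)$ there is a bounded solution $(r',k')$ with $r'\leq r$. If $(r,k)$ is aspect-minimal, then $r$ is bounded. If it is minimal, then $k$ is bounded too.*

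**Proof.** For each $d$ choose an instance $w_d$ of $C_d$ with $k(w_d)=k(C_d)$. Let $W$ be the set of these elements. Associate with each $x$ a triple consisting of:

1. the number of distinct values $k(C_d)$ that are at most $k(x)$;
2. the number 0 if $x\in W$, and 1 otherwise;
3. the value $m_k(x)$.

Order the triples that occur lexicographically, and let $\zeta(x)\in\{0,\dots,q-1\}$ be the position of the triple of $x$. By (b), $m_k(x)$ is a nondecreasing function of $k(x)$. Also, among elements with the same first component, those in $W$ all have the least value of $k$. These two facts give:

- (i) if $\zeta(y)<\zeta(x)$, then $k(y)\leq k(x)$;
- (ii) if $m_k(x)<m_k(y)$, then $\zeta(x)<\zeta(y)$;
- (iii) $\zeta(w_d)\leq\zeta(x)$ for every instance $x$ of $C_d$, strictly if $x$ violates $d$;
- (iv) $\zeta$ and $k$ order $W$ in the same way, and a $\zeta$-class that meets $W$ is contained in $W$.

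For $x\in W$, let $j_A(x)<n$ be the number of $w\in W$ with $r_A(w)<r_A(x)$. For $x\notin W$, let $j_A(x)=0$. Define

$$c_A(x)=n\zeta(x)+j_A(x),\qquad r'_A(x)=\min\{r_A(x),c_A(x)\},$$

$$k'(x)=pnq\,\zeta(x)+\begin{cases}0&\text{if }x\in W,\\ \sum_A r'_A(x)&\text{otherwise.}\end{cases}$$

These functions are bounded. Both $c_A$ and $k'$ increase strictly when $\zeta$ does.

By (iii) and (iv), $k'(C_d)=k'(w_d)$, and these values are ordered like the values $k(C_d)$. So $m_{k'}$ and $m_k$ order the elements in the same way, and (ii) gives (b).

For (s), let $x$ violate $d$ and put $A=A_d$. The condition on $k'$ follows from (iii). If $r'_A(x)=r_A(x)$, then $r'_A(x)>r_A(C_d)\geq r'_A(C_d)$. Otherwise $r'_A(x)=c_A(x)>c_A(w_d)\geq r'_A(C_d)$.

For (a), suppose $r'(x)<r'(y)$.

- If $\zeta(x)>\zeta(y)$, then $r'_A(x)\leq c_A(y)<c_A(x)$ for every $A$. So $r(x)=r'(x)<r(y)$, contradicting (a) and (i).
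- If $\zeta(x)=\zeta(y)$ and $x,y\in W$, then each $r'_A$ compares $x$ and $y$ as $r_A$ does. So $r(x)<r(y)$, contradicting $k(x)=k(y)$.
- In the remaining cases, $k'(x)<k'(y)$ by definition.

Thus $(r',k')$ is a solution. If $(r,k)$ is aspect-minimal, then $r=r'$. In that case $(r,\min(k,k'))$ is also a solution: the three global rankings order the concepts $C_d$ alike, and a strict inequality holding for both $k$ and $k'$ holds for their minimum. If $(r,k)$ is minimal, it follows that $k\leq k'$. ∎

The *type* of an element records which $\mathcal{ALC}$ subconcepts of $K$ and of the query $F$ it satisfies. Definitions 2 and 3 and the truth of $F$ use only types. They therefore make sense on any *typed set*, that is, a set labelled by consistent types in which every consistent type occurs. Every typed set has a solution, because $\rho$ depends only on the type.

Put $\Gamma=N^{p+1}$, and let $\Omega(K,F)$ consist of $\Gamma^3$ copies of each consistent type.

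**Theorem 3.**

1. *Every canonical interpretation carries a minimal solution. For each bounded aspect-minimal solution $(r_0,k_0)$ on it, there is a minimal solution with $k\leq k_0$.*
2. *$K\models_{\min}F$ iff $F$ holds in all minimal solutions on $\Omega(K,F)$.*
3. *Deciding $K\models_{\min}F$ is in $\Pi_3^{\mathrm{Exp}}$.*

**Proof.** We use the usual counting argument for monadic logic. A bounded pair $(r,k)$ is a colouring with $\Gamma$ colours. Call two coloured sets *$t$-similar* if, for each colour, the two classes have the same size or both have size at least $t$.

Suppose two sets are $t\Gamma$-similar. Any further colouring of one with $\Gamma$ colours can be answered on the other, so that they become $t$-similar for the joint colours. On classes of equal size, copy the colouring. On any other class, some new part has at least $t$ elements. Reproduce each of the other parts with its size truncated at $t$, and put all remaining elements in that part.

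Now consider a statement with $j$ quantifiers over bounded pairs, whose quantifier-free part depends only on which combinations of a type and $j$ colours occur. By induction on $j$, it has the same truth value on all typed sets with at least $\Gamma^j$ copies of each type. Being a solution, falsifying $F$, and pointwise comparison are quantifier-free conditions of this form. A canonical interpretation has infinitely many copies of each consistent type, since a type is consistent with every combination of fresh concept names.

By Lemma 1, some minimal solution falsifies $F$ iff there is a bounded $(r_1,k_1)$ such that for every bounded $(r_2,k_2)$ there is a bounded $(r_3,k_3)$ satisfying:

- $(r_1,k_1)$ is a solution that falsifies $F$;
- if $(r_2,k_2)$ is a solution, then $r_2\not<r_1$;
- if $(r_2,k_2)$ is a solution and $k_2<k_1$, then $(r_3,k_3)$ is a solution and $r_3<r_2$.

This statement has three quantifiers, which proves part 2.

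The set $\Omega(K,F)$ has exponential size and is computable in exponential time by Theorem 1. The three conditions can be checked in time polynomial in its size and that of the input. This proves part 3.

On a finite typed set, the assertions of part 1 hold because there are only finitely many bounded solutions. By Lemma 1, they can be expressed with a fixed number of quantifiers over bounded pairs. They therefore transfer to canonical interpretations. ∎

## The exact complexity of the strengthening

We now show that the upper bound of Theorem 3 is optimal.

**Theorem 4.** ***Deciding $K\models_{\min}F$ is $\Pi_3^{\mathrm{Exp}}$-complete under polynomial-time reductions.*** *Hardness holds when $K$ has no roles and an empty ABox, all defaults have rank at most 2, and $F$ is a query $\mathbf T(Q)\sqsubseteq D$ between concept names that is not in the rational closure.*

Let $L\in\Sigma_3^{\mathrm{Exp}}$. There are a length $\ell=2^{\mathrm{poly}(|\xi|)}$ and a polynomial-time predicate $V$ such that

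$$\xi\in L\iff\exists X\,\forall Y\,\exists Z\;V(\xi,X,Y,Z),\qquad X,Y,Z\in\{0,1\}^\ell$$

(see Lück 2016, Lemma 7). We construct $K$ and $F$ such that $\xi\in L$ iff $K\not\models_{\min}F$. A countermodel will choose $X$. A competitor with a lower global ranking will choose $Y$. A solution showing that this competitor is not aspect-minimal will choose $Z$.

### A formula with switches

The *switches* are the symbols $\mathsf x_{i,b}$ and $\mathsf y_{i,b}$, for $1\leq i\leq\ell$ and $b\in\{0,1\}$, together with a symbol $\mathsf{flag}$. A set $S$ of switches is *good* if at least one of the following holds:

- $\mathsf x_{i,0},\mathsf x_{i,1}\in S$ for some $i$;
- $\mathsf{flag}\in S$, and there are $X,Y,Z$ with $V(\xi,X,Y,Z)$ and $\mathsf x_{i,X_i},\mathsf y_{i,Y_i}\in S$ for all $i$.

Supersets of good sets are good. Goodness is decidable nondeterministically in time polynomial in $\ell$. The Cook–Levin construction therefore gives a 3CNF $\psi$, with a variable $a_\omega$ for each switch $\omega$, whose satisfying assignments restrict on these variables to exactly the good sets. As usual, each clause is computable from $\xi$ and its binary index in time polynomial in $|\xi|$ (Papadimitriou and Yannakakis 1986).

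We rewrite $\psi$ as a formula $\Psi$ whose variables are divided into seven *fields*. There is a variable $\langle l,j\rangle$ for each literal $l$ over the variables of $\psi$ and each $j\in\{1,2,3\}$. Its field is determined by $j$ and the sign of $l$. One more variable, $z_\top$, forms the seventh field. The clauses of $\Psi$ are:

- $\langle l_1,1\rangle\vee\langle l_2,2\rangle\vee\langle l_3,3\rangle$, for each clause $l_1\vee l_2\vee l_3$ of $\psi$;
- $\neg\langle a,j\rangle\vee\neg\langle\neg a,j'\rangle$, for each variable $a$ of $\psi$ and all $j,j'$;
- $\langle\neg a_\omega,1\rangle\vee z_\top$, for each switch $\omega$.

The occurrence of $z_\top$ in the last clause is the *optional occurrence* of $\omega$. All other occurrences are *mandatory*. Let $\Psi_S$ result from deleting the optional occurrences of the switches outside $S$. It is satisfiable iff $\psi\wedge\bigwedge_{\omega\notin S}\neg a_\omega$ is. Hence

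$$\Psi_S\text{ is satisfiable}\iff S\text{ is good}. \tag{2}$$

Each clause $c$ of $\Psi$ has a mandatory occurrence. All its literals have the same sign $\mathrm{sg}(c)$, which is 1 for positive and 0 for negative. It has exactly one variable $z_{c,f}$ in each field $f$ of some set $F_c$. We write $(c,f)$ for that occurrence.

Give each occurrence a *label* $\lambda(c,f)$, a bit string of a fixed polynomial length of at least 2. Mandatory labels begin with 0 and optional labels with 1. The optional occurrences of $\mathsf y_{i,0}$ and $\mathsf y_{i,1}$ share a label. Apart from this, labels are distinct. Let $\varphi$ be the label of the optional occurrence of $\mathsf{flag}$.

### The knowledge base

We use a set of concept names called *directions*. It contains

$$G,\ H,\ H',\ \tau,\ \tau',\ \diamond,\ *,\ e_0,\ e_1,\ \sigma,\ \sigma_1,\dots,\sigma_7,$$

and nine disjoint *registers*: one for clause indices, one for labels, and one for the variables of each field. A register has two directions for each bit position, one for each bit value. The codes $[c]$, $[\lambda]$ and $[z]$ select one direction per position in the appropriate register. Distinct codes are incomparable under inclusion. We identify a set of directions with its 0/1 vector, which is zero on all other aspects.

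The defaults are $\mathbf T(\top)\sqsubseteq A$ for every direction $A$, together with

$$\mathbf T(C_1)\sqsubseteq H,\quad \mathbf T(C_2)\sqsubseteq H,\quad \mathbf T(C_2)\sqsubseteq G,\quad \mathbf T(C_3)\sqsubseteq G,\quad \mathbf T(C_4)\sqsubseteq G.$$

Thus $v(x)$ is the set of directions of which $x$ is not an instance. For each clause $c$, put

$$v(c)=\{G,e_{1-\mathrm{sg}(c)}\}\cup[c]\cup\bigcup_{f\in F_c}[z_{c,f}],\qquad b_c=v(c)\cup\{\sigma\}\cup\{\sigma_f:f\in F_c\}.$$

One strict inclusion permits exactly the following *kinds* of elements. The last column lists their memberships among the names $C_1,\dots,C_4$.

| Level | Kind | Vector $v$ | Member of |
|---|---|---|---|
| 0 | $o$ | $\emptyset$ | none |
| 1 | $w$ | all register directions and $e_0,e_1,\sigma,\sigma_1,\dots,\sigma_7$ | $C_1,C_2$ |
| 1 | $\beta_{c,f}$ | $(b_c\setminus\{G,\sigma_f\})\cup[\lambda(c,f)]$ | $C_1$ |
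| 1 | $P_c$ | $v(c)\cup\{\sigma,*\}$ | none |
| 1 | $P'_c$ | $(b_c\setminus\{\sigma\})\cup\{*\}$ | none |
| 2 | $u_1$ | $\{H,H'\}$ | $C_1,C_3$ |
| 2 | $u_2$ | $\{H,H'\}$ | $C_2,C_4$ |
| 2 | clause $c$ | $v(c)$ | $C_2$ |
| 2 | $h_\lambda$ | $\{G\}\cup[\lambda]$ | $C_2$ |
| 2 | $t_\lambda$ | $\{G,\tau\}\cup[\lambda]$ | $C_2$ |
| 2 | $t^+$ | $\{G,\tau,\tau'\}\cup[\varphi]$ | $C_2$ |
| 2 | $s$ | $G,\tau$ and all label directions except "first bit 1" | $C_2$ |
| 3 | variable $z$ of field $f$ | $\{G,\sigma,\sigma_f\}\cup[z]$ | $C_3$ |
| 3 | $\mathit{cap}$ | $\{G,e_0,e_1\}$ | $C_4$ |

The name $Q$ holds exactly for the kinds $s$ and $t_\varphi$, and $D$ holds exactly for $t_\varphi$. The query $F$ is $\mathbf T(Q)\sqsubseteq D$.

Given the index of a kind, a polynomial-size circuit checks that an assignment to these names matches it. With auxiliary names for the index bits and the gates, this gives the required inclusion $\top\sqsubseteq\Phi$. So $K$ is role-free and computable in polynomial time.

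Ranking all permitted assignments by level gives a ranked model. Every kind therefore occurs in every canonical interpretation. Fix such an interpretation. By (1), $\rho$ is the level. All defaults thus have rank at most 2. Also $F$ is outside the rational closure, because $s$ and $t_\varphi$ have the same level. Elements of the same kind may have different ranks in a solution, and the proofs below allow for this.

### Eliminating the global ranking

Given $r$, call a vector *blocked* at a level if it is strictly below $r(y)$ for some element $y$ of a lower level. Call $r$ *admissible* if $r\geq v$ and the following hold:

- **(A1)** no vector $r(x)$ is blocked at the level of $x$;
- **(A2)** if some $\beta$-element has a vector strictly below $v(w)$, then no cap element has a vector strictly below that of a variable element.

Call $r$ *tidy* if it equals $v$ on the kinds $o,w,P_c,P'_c,u_1,u_2$, and each element of a kind $\beta$ has one of the following vectors: $v(\beta)$; or $v(w)$; or $v(\beta)$ with one coordinate $A$ changed to $v_A(w)+1$.

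**Lemma 2.** *A solution $(r,k)$ is aspect-minimal iff $r$ is a minimal admissible map. Such a map is tidy.*

**Proof.** *Step 1: every solution has admissible $r$.* By Theorem 2, $k$ respects the levels, so (a) gives (A1).

Suppose a $\beta$-element has a vector strictly below $v(w)$. By (a), it precedes all $w$-elements in $k$, so $k(C_1)<k(C_2)$. By (b), all $u_1$-elements precede all $u_2$-elements, so $k(C_3)<k(C_4)$. By (b) again, all variable elements precede all cap elements. Now (a) gives (A2).

*Step 2: every admissible $r$ has a tidy admissible map below it.* Lower the kinds $o,w,P_c,P'_c,u_1,u_2$ to $v$. Let $x$ be a $\beta$-element. If $r(x)<v(w)$, lower it to $v(x)$. If $r(x)=v(w)$, keep it. Otherwise some coordinate exceeds that of $v(w)$, and we lower $x$ to the third tidy form.

Lowering a vector never blocks a new vector. At level 1 nothing is now blocked. The vector $\{H,H'\}$ is not blocked either, because a tidy level-1 vector contains at most one of $H,H'$. So (A1) holds. The premise and the conclusion of (A2) keep their truth values.

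*Step 3: every bounded tidy admissible $r$ is part of a solution.* To *stack* a sequence of groups of elements, rank each group by height in the strict order of its vectors, starting immediately above the previous group. The first group starts at 0.

If the premise of (A2) fails, stack the four levels. Then $w$ has height 0 in level 1, and $u_1,u_2$ have height 0 in level 2. So $k(C_1)=k(C_2)$ and $k(C_3)=k(C_4)$.

If the premise holds, stack these groups: level 0; level 1; the $u_1$-elements; the rest of level 2; the variable elements; the cap elements. Then $k(C_1)\leq k(C_2)$ and $k(C_3)<k(C_4)$.

In both cases $m_k$ is constant on each group and nondecreasing along the groups, which gives (b). Condition (a) follows from (A1), (A2), and the fact that no level-2 vector is strictly below $\{H,H'\}$. Condition (s) is witnessed by the kinds $o,w,u_1,u_2$.

The lemma follows from these three steps, since an aspect-minimal $r$ is bounded by Lemma 1. ∎

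For a tidy $r$, say that an occurrence $(c,f)$ is *on* if some element of kind $\beta_{c,f}$ has the vector $v(\beta_{c,f})\cup\{G\}$. These vectors and those of the kinds $P_c,P'_c$ are the only level-1 vectors containing $G$. A label is *on* if some occurrence carrying it is on, and *off* otherwise. Let $S(r)$ be the set of switches whose optional occurrence is on.

**Lemma 3.** *Let $(r,k)$ be aspect-minimal.*

1. *We have $r=v$ on the kinds $t_\lambda,t^+,s$. An element $x$ of kind $h_\lambda$ has $r(x)=v(x)$ iff $\lambda$ is off.*
2. *We have $k\geq3$ on $s$, and on $t_\lambda$ when $\lambda$ is off. If $\varphi$ is off, then $k\geq4$ on $t^+$ and $k\geq5$ on level 3.*

**Proof.** If $x$ has level 2 and $v(x)$ is not blocked, then lowering $x$ to $v(x)$ preserves admissibility. So $r(x)=v(x)$ iff $v(x)$ is not blocked. No tidy level-1 vector contains both $G$ and $\tau$, and $v(h_\lambda)$ is blocked iff $\lambda$ is on. This proves part 1.

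By Theorem 2, $k\geq2$ on level 2, and level 3 follows level 2. Part 2 now follows from (a) and the inequalities $v(h_\lambda)<v(t_\lambda)$, $v(t_\varphi)<v(t^+)$, and $v(t_\lambda)<v(s)$ for mandatory $\lambda$. ∎

### Aspect-minimality expresses unsatisfiability

**Lemma 4.** *If $(r,k)$ is aspect-minimal and all mandatory occurrences are on, then $S(r)$ is not good.*

**Proof.** Otherwise (2) gives an assignment $\mathrm{val}$ satisfying $\Psi_{S(r)}$. We construct an admissible $r'<r$, contradicting Lemma 2.

On levels 0, 1 and 2, put $r'=v$, except on clause elements. This strictly lowers some $\beta$-element. The only level-1 vectors now containing $G$ are those of the kinds $P_c,P'_c$. They are pairwise incomparable and contain no label directions. So none of the vectors just assigned is blocked.

Let $x$ have kind $c$. Only $P_c$ and $P'_c$ can now block a vector above $v(c)$. There are three cases.

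1. Suppose $r(x)\not\leq b_c\cup\{*\}$. Choose a coordinate in which $r(x)$ exceeds this vector. Let $r'(x)$ agree with $r(x)$ in that coordinate, and with $v(c)$ elsewhere.
2. Suppose $r(x)\leq b_c\cup\{*\}$ and $r(x)$ contains $*$. If it contains $\sigma$, put $r'(x)=v(P_c)$. Otherwise (A1) gives $r(x)=v(P'_c)$, and we keep this vector.
3. Suppose $r(x)\leq b_c$. Then $r(x)$ contains $\sigma$, since otherwise $P'_c$ would block it. For each $(c,f)$ that is on, it contains $\sigma_f$, since otherwise a $\beta_{c,f}$-element would block it in $r$. Choose an occurrence $(c,f)$ that is on and has $\mathrm{val}(z_{c,f})=\mathrm{sg}(c)$. Put $r'(x)=v(c)\cup\{\sigma,\sigma_f\}$.

In each case $r'(x)\leq r(x)$, and $r'(x)$ is not blocked.

Let $x$ have kind $z$, a variable of field $f$. If $r(x)$ is positive on both $e_0$ and $e_1$, put $r'(x)=v(z)\cup\{e_{\mathrm{val}(z)}\}$. Keep all other vectors of level 3. The kept vectors remain unblocked.

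A vector blocking the new $r'(x)$ would contain $G,\sigma,\sigma_f$ and $[z]$. It would therefore come from case 3, for a clause $c$ with chosen occurrence $(c,f)$ and $z_{c,f}=z$. But then $\mathrm{sg}(c)=\mathrm{val}(z)$, so that vector lacks $e_{\mathrm{val}(z)}$. Thus (A1) holds.

Finally, every cap element is positive on both $e_0$ and $e_1$, and now no variable element is. So (A2) holds. ∎

**Lemma 5.** *If $S$ is not good, there is a bounded aspect-minimal solution $(r_S,k_S)$ in which exactly the occurrences of $\Psi_S$ are on. On levels 0, 1 and 2, $k_S$ equals the level, with these exceptions:*

- *it is 3 on $s$, and on $t_\lambda$ when $\lambda$ is off;*
- *on $t^+$, it is 3 if $\mathsf{flag}\in S$ and 4 otherwise.*

*If $\mathsf{flag}\in S$, then $k_S\leq5$ on level 3.*

**Proof.** Obtain $r_S$ from $v$ as follows.

- To $\beta_{c,f}$, add $G$ if $(c,f)$ occurs in $\Psi_S$, and add $\diamond$ otherwise.
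- To $c$, add $\sigma$ and every $\sigma_f$ such that $(c,f)$ occurs in $\Psi_S$.
- To $h_\lambda$, add $\diamond$ if $\lambda$ is on.
- Give $z$ a minimal unblocked vector between $v(z)$ and $v(z)\cup\{e_0,e_1\}$.

No vector below level 3 contains all of $G,e_0,e_1$. So the last choice is possible, and $v(\mathit{cap})$ is not blocked.

The vector of $c$ is not blocked. Indeed, it contains $\sigma$, at least one $\sigma_f$, and the direction missing from each $\beta_{c,f}$ that is on. Removing $\sigma$ makes it blocked by $P'_c$, and removing $\sigma_f$ makes it blocked by $\beta_{c,f}$. Also, no level-1 vector contains both $G$ and $\diamond$. Together with the observations in the proof of Lemma 3, this shows that every element of levels 2 and 3 has a minimal unblocked vector above its $v$. The premise of (A2) fails, so $r_S$ is tidy and admissible.

Let $r'\leq r_S$ be admissible. If the two maps agree on level 1, they agree on level 2 and then on level 3. Otherwise some $\beta$-element has been lowered to $v(\beta)<v(w)$. We show that this is impossible.

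Cap elements have the vector $\{G,e_0,e_1\}$ in $r'$. By (A2), no variable element contains both $e_0$ and $e_1$. For each variable $z$, choose an element of that kind and a bit $\mathrm{val}(z)$ such that its vector is at most $v(z)\cup\{e_{\mathrm{val}(z)}\}$.

Take an element of kind $c$. Its vector in $r'$ is blocked by neither $P_c$ nor $P'_c$. It therefore contains $\sigma$ and some $\sigma_f$ with $(c,f)$ in $\Psi_S$. So it is strictly above $v(z_{c,f})\cup\{e_{1-\mathrm{sg}(c)}\}$. By (A1), $\mathrm{val}(z_{c,f})=\mathrm{sg}(c)$. Thus $\mathrm{val}$ satisfies $\Psi_S$, contradicting (2).

Hence $r_S$ is a minimal admissible map. Let $k_S$ stack the four levels, as in Lemma 2. The distinct vectors of level 1 are pairwise incomparable. In level 2, the strict order is generated by $h_\lambda<t_\lambda$ for $\lambda$ off, by $t_\varphi<t^+$, and by $t_\lambda<s$ for mandatory $\lambda$. In level 3, the only possible strict comparisons put cap elements below variable elements. The stated ranks follow. ∎

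### The second minimization

**Lemma 6.** *If a minimal solution falsifies $F$, then $\varphi$ is off and all mandatory occurrences are on.*

**Proof.** Let $x,y$ be level-2 instances of $C_2$, with $x$ not of kind $u_2$. We first show:

(†) *If every level-2 element $x'$ with $r(x')<r(x)$ has $k(x')<k(y)$, then $k(x)\leq k(y)$.*

Otherwise, lower $k(x)$ to $k(y)$. No value $k(C_d)$ changes, since the only antecedents containing $x$ are $\top$ and $C_2$, and both have instances at lower levels. Conditions (s) and (b) survive because $m_k(x)=m_k(y)$. Condition (a) survives by the hypothesis, (A1) and Theorem 2. Since $r$ is unchanged, this contradicts minimality.

The only vector that a level-2 element can have strictly below $v(t_\varphi)$ is $v(h_\varphi)$, and only elements of kind $h_\varphi$ can have it.

Suppose $\varphi$ is on. By Lemma 3, no element has this vector. Take $y$ of kind $t_\lambda$ with $\lambda$ mandatory. By (†), every $t_\varphi$-element has rank at most $k(y)$.

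Suppose instead that $\varphi$ and some mandatory label $\lambda$ are both off. Take $y$ of kind $t_\lambda$ and $y'$ of kind $h_\lambda$. By Lemma 3 and (a), $k(y')<k(y)$. No level-2 vector is strictly below $v(h_\varphi)$, so by (†) every $h_\varphi$-element has rank at most $k(y')$. By (†) again, every $t_\varphi$-element has rank at most $k(y)$.

In both cases, (a) puts every $s$-element strictly above $y$. Then $F$ holds, contrary to the assumption. Since each mandatory label belongs to a single occurrence, the lemma follows. ∎

**Proof of Theorem 4.** Membership is Theorem 3. For hardness, we show that $\xi\in L$ iff $K\not\models_{\min}F$.

*Suppose $\xi\in L$, with witness $X$.* The set $S=\{\mathsf x_{i,X_i},\mathsf y_{i,0}:1\leq i\leq\ell\}$ is not good. By Lemma 5 and Theorem 3, there is a minimal solution $(r,k)$ with $k\leq k_S$.

If a label $\lambda$ is on in $r_S$, then $k\leq2$ on $t_\lambda$. By Lemma 3, $\lambda$ is on in $r$. So all mandatory occurrences are on in $r$. Moreover, for each $i$ the set $S(r)$ contains $\mathsf x_{i,X_i}$ and at least one of $\mathsf y_{i,0},\mathsf y_{i,1}$.

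If $S(r)$ contained $\mathsf{flag}$, it would be good by the choice of $X$, contradicting Lemma 4. Hence $\varphi$ is off, and $k\geq3$ on $t_\varphi$. On $s$ we have $k\leq k_S=3$. So some typical instance of $Q$ has kind $s$, and $F$ fails.

*Suppose $\xi\notin L$, and that a minimal solution $(r,k)$ falsifies $F$.* By Lemmas 6 and 4, $\varphi$ is off and $S(r)$ is not good. We can therefore choose $X$ with $\mathsf x_{i,1-X_i}\notin S(r)$ for all $i$. Since $\xi\notin L$, there is a $Y$ such that $V(\xi,X,Y,Z)$ fails for every $Z$. Then

$$S=\{\mathsf x_{i,X_i},\mathsf y_{i,Y_i}:1\leq i\leq\ell\}\cup\{\mathsf{flag}\}$$

is not good. Lemma 5 gives an aspect-minimal solution $(r_S,k_S)$ on the same interpretation.

The only labels off in $r_S$ are those of the switches $\mathsf x_{i,1-X_i}$, and these are off in $r$ too. We compare the two rankings using Lemmas 3 and 5:

- where $k_S$ equals the level, $k_S=\rho\leq k$;
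- on $s$, and on $t_\lambda$ with $\lambda$ off in $r_S$, we have $k_S=3\leq k$;
- on $t^+$, we have $k_S=3<4\leq k$;
- on level 3, we have $k_S\leq5\leq k$.

So $k_S<k$, contradicting the minimality of $(r,k)$. ∎

**Corollary 1.** *Unless $\mathrm{ExpTime}=\mathrm{NExpTime}$, no closure construction decidable in exponential time is sound and complete for $\models_{\min}$. Unconditionally, role-free $\models_{\min}$ has no polynomial-time many-one reduction to a problem in $\Pi_3^p$.*

**Proof.** The first claim follows from Theorem 4 and $\mathrm{NExpTime}\subseteq\Pi_3^{\mathrm{Exp}}$. For the second, the nondeterministic time hierarchy theorem, relative to a $\Sigma_2^p$-complete oracle, gives $\Pi_3^p\neq\Pi_3^{\mathrm{Exp}}$. ∎

## Conclusions and Related Works

Rational closure is due to Lehmann and Magidor (1992). It was adapted to DLs by Casini and Straccia (2010) and by Giordano et al. (2015). Gliozzi (2016) showed that minimal canonical enriched models strengthen it. For inclusion queries and ABoxes without $\mathbf T$, we have replaced this containment by a complete characterization and determined the exact complexity.

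The closest later work is that of Giordano and Gliozzi. They prove the MP-closure sound for *S-enriched* models (2018a), characterize it by a semantics with two preferences (2018b), and study it and a rational extension in the propositional case (2021). S-enriched models have a different specificity condition and combine the two minimizations differently. We make no claim about their complexity. Casini, Haldimann and Meyer (2025) give semantics and algorithms for System W and lexicographic inference in DLs.

Gliozzi asked whether her semantics coincides with the lexicographic closure (Lehmann 1995; Casini and Straccia 2012). Neither contains the other. Take the defaults $\mathbf T(\top)\sqsubseteq A_i$ for $1\leq i\leq5$, with a strict inclusion permitting exactly the violation sets $\emptyset$, $\{1\}$, $\{1,2\}$ and $\{3,4,5\}$. The only minimal solution has $r=v$ and global ranks $0,1,2,1$. It satisfies $\mathbf T(\neg A_2\sqcup\neg A_3)\sqsubseteq A_2$, whereas the lexicographic closure concludes $\neg A_2$. Giordano and Gliozzi (2021) prove the analogous incomparability for their rational extension of the MP-closure. Corollary 1 gives a stronger separation. Propositional lexicographic entailment is in $\mathrm P^{\mathrm{NP}}$ (Eiter and Lukasiewicz 2000), so no polynomial-time translation reduces role-free $\models_{\min}$ to it, even with new symbols and defaults.

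Lemmas 4 and 5 are in the spirit of the saturation technique of Eiter and Gottlob (1995), where a model is minimal exactly when a formula is unsatisfiable. A single minimization is known to lead to $\mathrm{NExpTime}^{\mathrm{NP}}$ in DLs with circumscribed concept names (Bonatti, Lutz and Wolter 2009). In enriched models there are two nested minimizations, and they act on rankings of exponentially many types. This is why the third level is reached even without roles.
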